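# A Cube-Root Law for Momentum Acceleration in River-Valley Loss Landscapes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a river-valley loss landscape, heavy-ball momentum speeds up training by making larger learning rates tolerable. Lu et al. (2026) established a gain of about $(1+\beta)/(1-\beta)$ for momentum $\beta\le0.99$ on a very flat river. They left open how the geometry limits this gain as $\beta\to1$. We determine the largest tolerable learning rate for every $\beta\in[0,1)$, including its leading constant in ill-conditioned valleys. It is the minimum of the classical threshold and a new one, which decreases with $\beta$ and comes from resonance with the bends of the river. Below this minimum, the iterates track the river in every admissible landscape, even when inertia prevents them from following the gradient flow. Above it, one fixed landscape expels the iterates from the valley for every tuning. If the river spins at rate $\kappa$, the best gain over gradient descent is therefore of order $\kappa^{-1/3}$ times the square root of the condition number of the valley walls.

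## 1 Introduction

The river-valley model of Wen et al. (2025) describes a pretraining loss as a slowly turning curve of low loss, the river, enclosed by steep walls. Long-term progress is the distance travelled along the river. On a flat river, the speed is proportional to the learning rate, so the central quantity is the largest learning rate that keeps the iterates in the valley.

Lu et al. (2026) studied this quantity for heavy-ball momentum (Polyak, 1964). They showed that the stability threshold for quadratic losses remains approximately valid when $\beta\le0.99$. That threshold diverges as $\beta\to1$, yet they observed that very large momentum fails on a curved river. They posed the quantitative interaction between momentum and geometry as an open direction. This leads to the following questions.

> *Which learning rates are tolerable when the momentum is close to one?*
> *How much acceleration can the best tuning deliver?*

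### 1.1 Our Contributions

Let the curvatures of the walls lie in $[\gamma,\gamma_{\max}]$. Let $\kappa$ measure the spinning of the river, and let $R$ be the dimensionless radius of the valley ($R=6$ in Lu et al.).

**The threshold for every momentum.** We prove that the largest learning rate tolerated by all such landscapes is
$$
\eta_*(\beta)=\min\left\{\frac{1+\beta}{1-\beta}\cdot\frac{2}{\gamma_{\max}},\ \ \frac{1-\beta}{\gamma}\left(\frac{\sqrt2R}{\kappa}\right)^{2/3}\right\}, \tag{1}
$$
up to a factor $1\pm(\gamma/\gamma_{\max}+o(1))$ as $\kappa\to0$, uniformly in $\beta$ (Theorem 2). The matching negative result holds on a single landscape, so tuning to the landscape does not help.

**A cube-root law.** Optimizing (1) over $\beta$ gives a gain of $(\sqrt2R/\kappa)^{1/3}\sqrt{\gamma_{\max}/\gamma}$ over gradient descent. The gain certified by the earlier theorem is at most $199$.

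**Tracking with inertia.** Our guarantee allows the curvature of the loss along the river to be as large as $\gamma$. The position on the river then obeys a one-dimensional heavy-ball recursion (Theorem 3). The theorem of Lu et al. is recovered as the flat case.

**Paper outline.** Section 2 gives the model and Section 3 reviews the earlier theorem. Section 4 states our results and Section 5 outlines their proofs. The appendices contain the complete proofs.

### 1.2 Related Works

**River-valley landscapes.** Wen et al. (2025) introduced the model and analyzed gradient descent. The closest work is Lu et al. (2026). From them we take the setting and the plan of an induction that controls the sharp directions in a slowly varying Lyapunov norm. Shen et al. (2026) study Muon from the river-valley viewpoint.

**Theoretical analysis of momentum.** Kovachki and Stuart (2021) and Cattaneo and Shigida (2025) reduce heavy ball with small steps to first-order dynamics on an invariant manifold. On smooth strongly convex functions, heavy ball can cycle (Lessard et al., 2016) and does not accelerate (Goujaud et al., 2023). Hernanz (2026) shows that its optimal gain on that class is asymptotically four. That class imposes no bound on third derivatives. Banman et al. (2022) exhibit parametric resonance of momentum under time-varying data. The resonance here is a forced one, produced by a fixed loss.

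**Tools from control theory.** Bounding a peak response by an inescapable ellipsoid is the method of Abedor et al. (1996). Lyapunov functions with frozen coefficients are standard for slowly varying systems (Desoer, 1970). Lemma B.2 combines these two ideas.

## 2 Preliminaries

**Notations.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm of a matrix or trilinear form. The Hessian $H=\nabla^2L(w)$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, where $d\ge2$. A unit eigenvector for $\lambda_d$ is $v(w)$, and $P_{\rm f}=vv^\top$, $P_{\rm s}=I-P_{\rm f}$. The number $R\ge1$ is fixed. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on $R$.

### 2.1 River-Valley Loss Landscape: Setup and Assumptions

**Assumption 1 (River).** There is a unit-speed $C^1$ curve $z:\mathbb R\to\mathbb R^d$ such that $P_{\rm s}\nabla L=0$ and $|\nabla L|\le g_{\max}$ on $\mathcal M=z(\mathbb R)$.

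**Assumption 2 (Valley).** On $\mathcal U=\{w:\operatorname{dist}(w,\mathcal M)<Rg_{\max}/\gamma\}$, the loss is $C^3$ and satisfies:

1. **Eigen-gap:** $|\lambda_d|\le\gamma_{\rm flat}\le\gamma$ and $\gamma+\gamma_{\rm flat}\le\lambda_{d-1}\le\lambda_1\le\gamma_{\max}$.
2. **Slow spinning:** $\|\nabla^3L\|\le\kappa\gamma^2/(2g_{\max})$.

We call such a loss a *river-valley landscape*, and put $\chi=\gamma/\gamma_{\max}$.

**Remark (Comparison of assumptions).** These conditions are weaker than those of Lu et al. Their uniqueness condition makes the river a closed submanifold, whose components can be parametrized as above. We drop their restrictions $\kappa\gamma\le\gamma_{\rm flat}\le\kappa^{1/2}\gamma_{\max}$ and $\kappa^{1/32}\le\chi\le1/200$.

One weakening is necessary. They require $|\nabla L|\le g_{\max}$ throughout a valley with $R=6$. Moving a distance $3g_{\max}/\gamma$ from the river in a sharp direction raises the gradient norm to at least $(3-9\kappa/4)g_{\max}$. That requirement therefore cannot hold for small $\kappa$, and we bound the gradient only on the river.

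**Slope and reference flow.** The *slope* is $\sigma(s)=\pm|\nabla L(z(s))|$, with the sign of $\langle z'(s),\nabla L(z(s))\rangle$. The *reference flow* $x(t)$ is the gradient flow of $L$ restricted to the river, with $x(0)=z(0)$.

### 2.2 Gradient Descent with Heavy-Ball Momentum

For $\beta\in[0,1)$ and $\eta>0$, we study
$$
m_{k+1}=\beta m_k+(1-\beta)\nabla L(w_k),\qquad w_{k+1}=w_k-\eta m_{k+1}, \tag{GD-M}
$$
started from $w_0=z(0)$ and $m_0=0$. The pair $(\beta,\eta)$ is *tolerable* if every iterate lies in $\mathcal U$. Outside $\mathcal U$ the model assumes nothing about the loss.

Let $\eta_{\rm quad}$ be the first term in (1), and define
$$
Q=\sqrt{\frac{\eta\gamma}{1-\beta}},\qquad Q_*=\left(\frac{\sqrt2R}{\kappa}\right)^{1/3},\qquad K=\kappa(1+Q^2).
$$
The second term in (1) is the learning rate at which $Q=Q_*$.

## 3 Review: What Happens for Moderate Momentum?

**Theorem 1 (Informal; Lu et al., 2026).** *Under their assumptions, let $\beta\le0.99$ and $\eta\le(1-O(\kappa^{1/16}+\gamma_{\rm flat}/\gamma_{\max}))\eta_{\rm quad}$. After a transient, $w_k$ is within $O(\kappa^{3/4}g_{\max}/\gamma)$ of $x(T_0+T(k))$, where $T_0$ is a constant and $|T(k)-\eta k|=O(\kappa+\eta\gamma_{\rm flat})\eta k$.*

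The formal version also bounds $\eta$ from below. The theorem gives only a sufficient condition, and its constants grow polynomially in $1/(1-\beta)$. It does not tell us where the gain from momentum ends. Our proofs do not use it.

## 4 Analysis of GD with Arbitrary Momentum in River-Valley

### 4.1 Main Theory: The Largest Tolerable Learning Rate

**Theorem 2 (Two-sided threshold).** *For each $\epsilon\in(0,1)$ there is $\kappa_0(\epsilon,R)>0$ such that the following holds whenever $0<\kappa\le\kappa_0$ and $\chi\le1/4$.*

*(a) In every river-valley landscape, every pair with $\eta\le(1-\epsilon)(1-\chi)\,\eta_*(\beta)$ is tolerable.*

*(b) There is one smooth river-valley landscape with the given $\gamma,\gamma_{\max},g_{\max},\kappa$ in which no pair with $\eta\ge(1+\epsilon)(1+\chi)\,\eta_*(\beta)$ is tolerable. Its dimension depends only on $\epsilon$, and it has $\gamma_{\rm flat}=O_\epsilon(\kappa\gamma)$.*

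In the range $\chi\le1/200$ of Lu et al., formula (1) is thus asymptotically accurate to half a percent.

**Theorem 3 (Tracking; informal version of Theorem A.1).** *In the setting of Theorem 2(a), we have $K=O(\kappa^{1/3})$, and there are positions $s_k$ on the river with the following properties.*

1. *The distance to the river satisfies*
$$|w_k-z(s_k)|\le\left(\frac{\kappa Q^3}{\sqrt{2(1-\chi)}}+O(K/\epsilon^2)\right)\frac{g_{\max}}{\gamma}.$$
2. *Each step $s_{k+1}-s_k$ is a heavy-ball step for the slope $\sigma$, up to $O(K)$ times the recent step length.*
3. *If $\sigma(0)\neq0$ and $\gamma_{\rm flat}\le\gamma/(64(1+Q^2))$, then after a transient each step advances the reference flow by time $\eta\,(1+O(K+\eta\gamma_{\rm flat}/(1-\beta)))$.*

### 4.2 Theoretical Predictions

**There is an optimal momentum.** The geometric mean of the two terms in (1) is at most $2Q_*/\sqrt{\gamma\gamma_{\max}}$. Both terms are within a factor $1-O(\kappa^{1/3})$ of this value when
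$$1-\beta=2\sqrt\chi/Q_*.$$
So the best gain over the threshold $2/\gamma_{\max}$ of gradient descent is $Q_*/\sqrt\chi$, to the accuracy of Theorem 2. By Theorem 3, this is also the gain in speed when $\gamma_{\rm flat}=o(\kappa^{2/3}\gamma)$. Beyond the optimal momentum, the tolerable learning rate decreases linearly to zero.

**The obstruction is resonance.** The following heuristic explains the exponent. In units of $g_{\max}/\gamma$, a steady bend pushes the iterates outward by about $\kappa Q^2$. This alone would suggest a gain of order $\kappa^{-1/2}$. But an oscillation across the valley survives for about $Q$ periods. Alternating bends at the right spacing therefore add up to $\kappa Q^3$.

**Moderate momentum.** The formal hypotheses of Theorem 1 give $Q=O(1)$, $1-\eta/\eta_{\rm quad}\ge\kappa^{1/16}/4$ and $\gamma_{\rm flat}\le\kappa^{15/32}\gamma$. For small $\kappa$, Theorem A.1 then gives the same speed estimate and the smaller distance $O(\kappa^{7/8}g_{\max}/\gamma)$. For $\beta\le0.99$, it also shows that a relative margin $C\sqrt\kappa$ below $\eta_{\rm quad}$ suffices for tolerability, whatever the value of $\gamma_{\rm flat}$.

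## 5 Proof Outline, Key Challenges, and Technical Novelty

**An oscillator for the sharp gradient.** The vector $P_{\rm s}\nabla L(w_k)$ obeys a damped linear recursion with slowly varying coefficients. The turning of the river acts as a force on it. To obtain the constant in (1), we must bound the peak response with no loss to leading order. Lemma B.2 does so with a discounted energy that is affine in the Hessian. This energy changes little from step to step, whatever the dimension and condition number.

**Closing the induction.** One step can be longer than the valley is wide, and the sharp gradient can exceed the flat one. The gradient-dominance argument of Lu et al. is then unavailable. We show that the *velocity* stays nearly flat. We bound each new step from past data before proving that it remains in the valley.

**The hard landscape.** A sinusoidal bend excites one wall direction to amplitude $\kappa Q^3/2$. To reach $\kappa Q^3/\sqrt2$, we drive many directions at slightly different frequencies. Their forces are out of phase during the build-up, which keeps the third derivative small, while their responses peak together. Placing countably many such meanders along one river defeats all tunings.

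## 6 Conclusions

Heavy-ball momentum in a river valley is limited by two thresholds, and their crossing gives a cube-root law for the best acceleration. The result is a worst-case statement about leaving the valley, and a particular landscape may tolerate more. We have not determined the correction of order $\chi$ or the exact constant in a fixed low dimension. It would also be interesting to know how bounds on higher derivatives change the exponent.

## Appendix A. Key Proofs of the Tracking Theorem

### A.1 Formal Statement of Theorem 3

**Theorem A.1.** *There is $C_0=C_0(R)$ with the following property. Under Assumptions 1 and 2, let $\beta\in[0,1)$ and $0<\eta<\eta_{\rm quad}$. Define*
$$
\delta=1-\frac{\eta}{\eta_{\rm quad}},\qquad \omega=\min\Big\{1-(1-\delta)\chi,\ \frac\delta\chi\Big\}\in[\delta,1],
$$
$$
\nu=\min\Big\{\frac{1-\beta}2,\ \eta\gamma\omega\Big\},\qquad \varrho=1-\frac\nu8 .
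$$
*Suppose that*
$$
D:=\frac{\kappa Q^3}{\sqrt{2\omega}}+\frac{C_0K}{\delta^2}<R .
$$
*Then there are numbers $s_k$, with $s_0=0$, such that the following hold for all $k\ge0$.*

1. *$|w_k-z(s_k)|\le Dg_{\max}/\gamma$.*
2. *Let $\bar m_0=0$, $\bar m_{k+1}=\beta\bar m_k+(1-\beta)\sigma(s_k)$ and $M_k=\max_{j\le k}\varrho^{k-j}|\bar m_j|$. Then*
$$|s_{k+1}-s_k+\eta\bar m_{k+1}|\le CK\eta M_{k+1}.$$
3. *If $\sigma(0)\ne0$ and $\eta\gamma_{\rm flat}\le\nu/32$, then $z(s_k)=x(T(k))$, where $T(0)=0$ and*
$$\big|T(k+1)-T(k)-(1-\beta^{k+1})\eta\big|\le C\Big(K+\frac{\eta\gamma_{\rm flat}}{1-\beta}\Big)\eta .$$

*Proof of Theorem 2(a).* The hypothesis gives $\delta\ge\max\{\epsilon,\chi\}$, so $\omega\ge1-\chi$. Since $\kappa Q_*^3=\sqrt2R$, the first term of $D$ is at most $(1-\epsilon)R$. The second is $O(\kappa^{1/3}/\epsilon^2)$, which is below $\epsilon R$ for small $\kappa$. ∎

### A.2 Units and Conventions

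Rescale $w$ by $\gamma/g_{\max}$, $L$ by $\gamma/g_{\max}^2$ and $\eta$ by $\gamma$. In all appendices we may thus take $\gamma=g_{\max}=1$. Put
$$\mu=1-\beta,\qquad\alpha=\eta\mu,\qquad\gamma'=1+\gamma_{\rm flat},\qquad\xi=K/\delta^2 .$$
With $u_0=0$ and $u_k=w_k-w_{k-1}$, we have
$$
u_{k+1}=\beta u_k-\alpha\nabla L(w_k),\qquad \eta=\mu Q^2,\qquad\sqrt\alpha=\mu Q. \tag{2}
$$
On $\mathcal U$ define
$$S=HP_{\rm s},\qquad A=S+P_{\rm f},\qquad h=P_{\rm s}\nabla L .$$
Then $I\preceq A\preceq\gamma_{\max}I$ and $S\nabla L=Ah$.

The hypothesis $D<R$ gives $\kappa Q^3/\sqrt{2\omega}<R$ and $\kappa\le K\le\xi<R/C_0$. No constant $C$ below depends on $C_0$ or on $k$. We take $C_0$ large, so $\xi$ is as small as needed.

### A.3 Proof of Items 1 and 2

Let $w(t)$ interpolate the iterates linearly, and let $\bar v(s)=v(z(s))$ be oriented as in Lemma B.1. Starting from $s(0)=0$, define $s(t)$ continuously by requiring
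$$n(t):=w(t)-z(s(t))\ \perp\ \bar v(s(t)).$$
While $|n|\le R$, the $s$-derivative of $\langle\bar v(s),w-z(s)\rangle$ is $-1+O(\kappa)$. The implicit function theorem therefore continues $s(t)$ as long as $|n|<R$, with
$$
\dot s=(1+O(\kappa))\langle\bar v(s),\dot w\rangle. \tag{3}
$$
Put $s_k=s(k)$ and $U_k=\max_{j\le k}\varrho^{k-j}|u_j|$. Since $\beta/\varrho\le1-\mu/2$,
$$
\mu\sum_{j\le k}\beta^{k-j}U_j\le2U_k. \tag{4}
$$

**Induction objective.** We prove the following for every $k$:

> $(\mathrm I_k)$: $s(t)$ exists and $|n(t)|\le D$ on $[0,k]$, and $U_j\le2\eta M_j$ for all $j\le k$.

The case $k=0$ is trivial. Assume $(\mathrm I_k)$. Since $|\sigma|\le1$, we have $M_j\le1$ and $|u_j|\le2\eta$ for $j\le k$. Each estimate that we derive from $(\mathrm I_k)$ also holds at all earlier indices.

**Step 1: The oscillator.** Write $S_j,A_j,h_j$ for the values at $w_j$. Let $p_0=0$ and $p_j=\int_{j-1}^jS(w(t))u_j\,dt$. Applying $S_j$ to (2) gives, for $j<k$,
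$$
p_{j+1}=\beta p_j-\alpha A_jh_j+f_j,\qquad h_{j+1}=h_j+p_{j+1}+e_j, \tag{5}
$$
where $h_0=0$ and
$$
f_j=(p_{j+1}-S_ju_{j+1})+\beta(S_ju_j-p_j),\qquad e_j=\int_j^{j+1}(\nabla h-S)(w(t))\,u_{j+1}\,dt .
$$
The next segment is not yet known to lie in $\mathcal U$. So we introduce the predictions
$$\hat p=S_ku_{k+1},\qquad\hat h=h_k+\hat p .$$
They extend (5) by one step, with $f_k=\beta(S_ku_k-p_k)$ and $e_k=0$.

Lemma B.1 gives $\|A_j-A_{j-1}\|\le4\kappa\eta$. It also gives $A_j\preceq2A(w(t))$ on $[j,j+1]$, because $4\kappa\eta\le4K\le1$. Using $A\preceq A^2$, we obtain for $j<k$
$$
|f_j|\le C\kappa(|u_j|^2+|u_{j+1}|^2),\qquad\langle e_j,A_je_j\rangle^{1/2}\le C\kappa|u_{j+1}| .
$$
Likewise $|f_k|\le C\kappa|u_k|^2$. Hence Lemma B.2(b) applies, with and without the extra step, with $E=F=CU_k/\eta$. Together with Lemma B.1(c), it yields
$$
|n(k)|\le2|h_k|\le CU_k/\eta, \tag{6}
$$
$$
|h_k|\le C\xi U_k/\eta\quad\text{if }Q\le1,\qquad\qquad|\hat p|\le C\xi U_k\quad\text{if }Q\ge1. \tag{7}
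$$

**Step 2: The sharp velocity.** Let $q_0=0$ and $q_{j+1}=P_{\rm s}(w_j)u_{j+1}$. We claim that
$$
|q_{k+1}|\le C\xi U_k. \tag{8}
$$
For $Q\ge1$ this follows from $|q_{k+1}|\le|\hat p|$. For $Q\le1$, equations (2) and (7) give
$$|q_{j+1}|\le\beta|q_j|+\tfrac\kappa2|u_j|^2+\alpha|h_j|\le\beta|q_j|+C\mu\xi U_j ,$$
and we sum using (4).

**Step 3: The flat velocity.** Let $a_0=0$ and $a_{j+1}=\langle\bar v(s_j),u_{j+1}\rangle$. By (3), $\langle\bar v(s_j),u_j\rangle=a_j+O(\kappa|u_j|^2)$. Equation (2) and Lemma B.1(c) then give
$$
a_{j+1}+\eta\bar m_{j+1}=\beta(a_j+\eta\bar m_j)+O\big(\kappa|u_j|^2+\alpha\kappa|n(j)|^2\big).
$$
By (6) and $|n(j)|\le R$, the error is $O(\mu KU_j)$. So (4) gives
$$
|a_{k+1}+\eta\bar m_{k+1}|\le CKU_k. \tag{9}
$$
Now $|u_{k+1}|\le|q_{k+1}|+|a_{k+1}|+\frac{\kappa R}2|u_{k+1}|$, and $U_k\le2\eta M_k\le3\eta M_{k+1}$. Therefore
$$
|u_{k+1}|\le(1+C\xi)\eta M_{k+1}\le(1+C\xi)\eta. \tag{10}
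$$
In particular, $U_{k+1}=\max\{\varrho U_k,|u_{k+1}|\}\le2\eta M_{k+1}$.

**Step 4: The sharp constant.** Fix $j\le k$. On the segment $[j-1,j]$, (8) gives $|P_{\rm s}u_j|\le|q_j|+\frac\kappa2|u_j|^2\le C\xi\eta$. Split $u_j$ into its flat and sharp parts. Lemma B.1(a) and (10) give
$$
\Big|\frac{d}{dt}S(w(t))u_j\Big|\le\frac{\gamma'\kappa}2|u_j|^2+\frac{3\kappa}2|u_j||P_{\rm s}u_j|\le F\kappa\eta^2,\qquad F:=(1+C\xi)\frac{\gamma'}2 .
$$
Each bracket in the definition of $f_j$ thus has norm at most $F\kappa\eta^2/2$. Apply Lemma B.2(a) with this $F$ and $E=C$. Since $\kappa Q^3/\sqrt{2\omega}<R$,
$$
\max\{|h_k|,|\hat h|\}\le\gamma'\frac{\kappa Q^3}{\sqrt{2\omega}}+C\xi. \tag{11}
$$

**Step 5: The next segment.** Suppose that $|n|<R$ on $[k,k+\tau]$, where $\tau\le1$. Lemma B.1 gives
$$h(w(k+\tau))=(1-\tau)h_k+\tau\hat h+O(\kappa\eta+\kappa\eta^2).$$
The error is $O(K)$, because $\eta\le Q^2$ and $\eta^2=\alpha Q^2\le4Q^2$. By (11) and Lemma B.1(c),
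$$|n(k+\tau)|\le\frac{\kappa Q^3}{\sqrt{2\omega}}+C\xi\le D<R$$
once $C_0\ge C$. By continuity, $|n|$ never reaches $R$ on $[k,k+1]$. This proves $(\mathrm I_{k+1})$ and hence item 1.

Finally, (3) gives $s_{k+1}-s_k=a_{k+1}+O(\kappa|u_{k+1}|+\kappa|u_{k+1}|^2)$. With (9) and (10), this is item 2. ∎

### A.4 Proof of Item 3

Write $\sigma_k=\sigma(s_k)$. We show by induction that $|s_{k+1}-s_k|\le4\eta|\sigma_k|$. Since $|\sigma'|\le\gamma_{\rm flat}$, this bound implies
$$
|\sigma(s)-\sigma_k|\le4\eta\gamma_{\rm flat}|\sigma_k|\le(1-\varrho)|\sigma_k|\qquad\text{for $s$ between $s_k$ and $s_{k+1}$.} \tag{12}
$$
Suppose that it holds before index $k$. Then $|\sigma_j|\le\varrho^{j-i}|\sigma_i|$ for $j\le i\le k$. As in (4), this gives $|\bar m_{i+1}|\le2|\sigma_i|$, so $M_{k+1}\le2|\sigma_k|$. Item 2, with $CK\le1$, closes the induction.

By (12), $|\sigma_{k-l}-\sigma_k|\le4\eta\gamma_{\rm flat}\,l\varrho^{-l}|\sigma_k|$. Hence
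$$
|\bar m_{k+1}-(1-\beta^{k+1})\sigma_k|\le4\eta\gamma_{\rm flat}|\sigma_k|\,\mu\sum_{l\ge0}l(1-\mu/2)^l\le\frac{16\eta\gamma_{\rm flat}}{\mu}|\sigma_k| .
$$
Also by (12), $\sigma$ does not vanish on the traversed arc. The reference flow therefore reaches $z(s_k)$ at time
$$T(k)=-\int_0^{s_k}\frac{ds}{\sigma(s)\langle\bar v(s),z'(s)\rangle}.$$
Thus $T(k+1)-T(k)=-(1+O(\kappa+\eta\gamma_{\rm flat}))(s_{k+1}-s_k)/\sigma_k$. Substituting item 2 and the estimate for $\bar m_{k+1}$ proves the claim. ∎

## Appendix B. Technical Lemmas

We keep the notation of Section A.2.

### B.1 Basics of the River

**Lemma B.1.** *Let $\kappa$ be small in terms of $R$. A dot denotes the derivative in a unit direction $u$.*

*(a) On $\mathcal U$,*
$$|\dot v|=\|\dot P_{\rm f}\|\le\frac\kappa2,\qquad|\dot Sv|=|H\dot v|\le\frac{\gamma'\kappa}2,\qquad\|\dot S\|\le\frac{3\kappa}2,\qquad\|\dot A\|\le2\kappa .$$

*(b) The field $\bar v(s)=v(z(s))$ can be oriented so that $\langle\bar v,z'\rangle\ge1-\kappa^2/4$. Moreover, $|\sigma'|\le\gamma_{\rm flat}$.*

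*(c) If $w=z(s)+n$ with $n\perp\bar v(s)$ and $|n|<R$, then at $w$*
$$\gamma'|n|\le(1+C\kappa)|h|,\qquad|\langle\bar v(s),\nabla L\rangle-\sigma(s)|\le\frac{\kappa|n|^2}4,\qquad|A(\dot h-Su)|\le C\kappa .$$

*Proof.* (a) Differentiating $Hv=\lambda_dv$ gives $(H-\lambda_d)\dot v=-P_{\rm s}\dot Hv$ and $\dot\lambda_d=\langle v,\dot Hv\rangle$, with $\dot v\perp v$. The eigen-gap is at least $1$ and $\|\dot H\|\le\kappa/2$. This bounds $\dot v$ and $H\dot v$. The other claims follow by differentiating $P_{\rm f}=vv^\top$, $Sv=0$ and $S=H-\lambda_dP_{\rm f}$.

(b) Choose $\bar v$ continuously. Differentiating $\nabla L(z)=\langle\bar v,\nabla L\rangle\bar v$ and projecting gives $HP_{\rm s}z'=\langle\bar v,\nabla L\rangle\bar v'$. So $|P_{\rm s}z'|\le\kappa/2$, which permits the stated orientation. Then $\sigma=\langle\bar v,\nabla L\rangle$ and $\sigma'=\lambda_d\langle\bar v,z'\rangle$.

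(c) By Taylor's theorem,
$$|\nabla L(w)-\sigma\bar v-H(w)n|\le\kappa|n|^2/4, \tag{13}$$
and the same holds with $H(z(s))$ in place of $H(w)$. The latter version gives the second claim.

For the first claim, apply $P_{\rm s}(w)$ inside (13) and use $\|P_{\rm s}(w)-P_{\rm s}(z(s))\|\le\kappa|n|/2$. This gives
$$|h|\ge\gamma'\big(|n|-\kappa|n|^2/2\big)-\kappa|n|/2-\kappa|n|^2/4 .$$

For the third claim, $\dot h-Su=-\dot v\langle v,\nabla L\rangle-v\langle\dot v,\nabla L\rangle$. By (13) and part (a), $|\langle v,\nabla L\rangle|\le C$ and $|\langle\dot v,\nabla L\rangle|\le C\kappa$. Finally, $|A\dot v|\le\kappa$ and $Av=v$. ∎

### B.2 Peak Response of a Slowly Varying Oscillator

**Lemma B.2.** *Suppose that $\xi\le1/48$. Let $A_j$ be symmetric matrices with spectrum in $[1,\gamma_{\max}]$ and $\|A_j-A_{j-1}\|\le4\kappa\eta$. Let (5) hold for $j<k$, with $h_0=p_0=0$ and*
$$|f_j|\le r^{j+1-k}F\kappa\eta^2,\qquad\langle e_j,A_je_j\rangle^{1/2}\le r^{j+1-k}E\kappa\eta .$$

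*(a) If $r=1$, then*
$$|h_k|\le(1+24\xi)\,2F\,\frac{\kappa Q^3}{\sqrt{2\omega}}+C(E+F)\xi .$$

*(b) If $r=\varrho$, then $|h_k|\le C(E+F)(\kappa Q^3/\sqrt\omega+\xi)$. If in addition $Q\ge1$, then $|p_k|\le C(E+F)\xi\eta$.*

*Proof.* **Step 1: The energy.** Put $\tau=1-\nu$, $b=\beta/\tau$ and $B=(1+\beta)I-\alpha A$. Then $1-b\ge\mu/2$. Define
$$\mathcal E_A(h,h')=(1+b)\big(|h|^2+\tau|h'|^2\big)-2\langle h,Bh'\rangle .$$
On an eigenvector of $\alpha A$ with eigenvalue $\zeta$, this form has the matrix
$$\begin{pmatrix}1+b&-(1+\beta-\zeta)\\-(1+\beta-\zeta)&\tau+\beta\end{pmatrix}.$$
Let $\phi=\zeta\,(1-\zeta/(2+2\beta))$. Since $\alpha\gamma_{\max}=2(1+\beta)(1-\delta)$, we have $\phi\ge\delta\zeta$. Concavity on $[\alpha,\alpha\gamma_{\max}]$ gives $\phi\ge\alpha\omega\ge\nu\mu$. Also,
$$(1+b)(\tau+\beta)=\tau+2\beta+\beta^2/\tau\ge(1+\beta)^2-\nu\mu(1+\beta).$$
So the determinant is at least $(1+\beta)(2\phi-\nu\mu)\ge(1+\beta)\phi$, and $\mathcal E_A$ is positive definite. The four entries sum to $2\zeta-(1-b)\nu\le2\zeta$.

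For a positive definite matrix $M$, we have $\langle l,y\rangle^2\le\langle l,M^{-1}l\rangle\langle y,My\rangle$. Apply this with $l=(1,0),(0,1),(1,-1)$ and sum over the eigenvectors:
$$
|h|^2\le\frac{\mathcal E_A}{2\alpha\omega-\nu\mu}\le\frac{\mathcal E_A}{\alpha\omega},\qquad|h'|^2\le\frac{2\mathcal E_A}{\alpha\omega},\qquad|h-h'|^2\le\frac{2\mathcal E_A}\delta. \tag{14}
$$
The bound on the sum of the entries also gives
$$\mathcal E_A(e,e)\le2\alpha\langle e,Ae\rangle. \tag{15}$$

**Step 2: One update.** Let $h^+=Bh-\beta h'+f$ and $y=h^+-\tau h'$. Expanding, and using $\beta=b\tau$,
$$
\begin{aligned}
\mathcal E_A(h^+,h)-\tau\mathcal E_A(h,h')&=\big\langle y,(1+b)(h^++\tau h')-2Bh\big\rangle\\
&=2\langle y,f\rangle-(1-b)|y|^2\le\frac{2|f|^2}\mu .
\end{aligned}\tag{16}
$$
By (14), replacing $A_{j-1}$ by $A_j$ changes the energy by at most $8\alpha\kappa\eta|h||h'|\le(12\kappa\eta/\omega)\mathcal E_{A_{j-1}}$. Since
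$$\eta/\nu=\max\{2Q^2,1/\omega\}\le2(1+Q^2)/\omega, \tag{17}$$
the relative change is at most $24\xi\nu$.

**Step 3: Summation.** Let $\mathcal N_0=0$ and $\mathcal N_j^2=\mathcal E_{A_{j-1}}(h_j,h_j-p_j)$. Put $\nu'=(1-24\xi)\nu\ge\nu/2$. Take $(h,h')=(h_j,h_j-p_j)$, $A=A_j$ and $f=f_j$ in Step 2. By (5), the next state is $(h^+,h)+(e_j,e_j)$. So (15) and (16) give
$$\mathcal N_{j+1}\le\Big((1-\nu')\mathcal N_j^2+\frac{2|f_j|^2}\mu\Big)^{1/2}+\sqrt{2\alpha\langle e_j,A_je_j\rangle}.$$
By induction and the triangle inequality in $\mathbb R^2$,
$$
\mathcal N_k\le\Big(\frac2\mu\sum_{j<k}(1-\nu')^{k-1-j}|f_j|^2\Big)^{1/2}+\sum_{j<k}(1-\nu')^{(k-1-j)/2}\sqrt{2\alpha\langle e_j,A_je_j\rangle}.
$$
We use $(1-t)^{-1/2}\le1+t$ for $0\le t\le1/2$. When $r=1$, we obtain
$$
\mathcal N_k\le(1+24\xi)\sqrt{\frac2{\mu\nu}}\,F\kappa\eta^2+\frac{C\sqrt\alpha}\nu E\kappa\eta. \tag{18}
$$
When $r=\varrho$, we have $(1-\nu')/\varrho^2\le1-\nu/4$. So (18) then holds up to an absolute factor.

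**Step 4: Conclusion.** Insert (18) into the first bound of (14). By (17), the term with $E$ contributes at most $CE\xi$. For the term with $F$ there are two cases.

If $\nu=\eta\omega$, then $\mu\nu=\alpha\omega$, and it contributes at most $CF\kappa Q^2/\omega\le CF\xi$.

If $\nu=\mu/2$, then $4\omega Q^2\ge2$, and it contributes at most
$$
(1+24\xi)\frac{2F\kappa\eta^2}{\mu\sqrt{2\alpha\omega}}\Big(1-\frac1{4\omega Q^2}\Big)^{-1/2}\le(1+24\xi)\frac{2F\kappa Q^3}{\sqrt{2\omega}}+CF\xi .
$$
This proves both bounds on $h_k$.

If $Q\ge1$, then $\eta/\nu\le2Q^2/\omega$. Hence $\eta/\sqrt{\mu\nu}$ and $\sqrt\alpha/\nu$ are both at most $2Q^2/\omega$. The last bound of (14) gives $|p_k|\le C(E+F)\eta\kappa Q^2\delta^{-3/2}$, as required. ∎

## Appendix C. Proof of Theorem 2(b)

Put $\vartheta=\epsilon/10$. In this appendix, constants in $O(\cdot)$ depend on $\epsilon$ and $R$. The notation $o(1)$ refers to $\kappa\to0$, uniformly in $\chi$, $\beta$ and $\eta$. Recall that $Q_*^{-3}=\kappa/(\sqrt2R)$.

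Fix a smooth $\psi:\mathbb R\to[0,1]$, supported in some $[t_0,t_1]\subset(0,\infty)$, with
$$\tfrac12\int\psi(t)e^{-t/2}\,dt\ge1-\vartheta .$$
Set
$$
N=\Big\lceil\frac2{\vartheta\sin(t_0/(4t_1))}\Big\rceil,\qquad g_0=1-\frac1{Q_*},
$$
$$
\Lambda_i=1+\frac{i}{2t_1Q_*}\quad(1\le i\le N),\qquad\Lambda_{N+1}=g_0\gamma_{\max},
$$
and let $\Lambda=\operatorname{diag}(\Lambda_i)$.

### C.1 A Family of Landscapes

Write $w=(s,y)\in\mathbb R\times\mathbb R^{N+1}$. Here $s$ is a Cartesian coordinate. For a smooth profile $c:\mathbb R\to\mathbb R^{N+1}$, let
$$
L=-g_0s+\tfrac12\big\langle y-c(s),\Lambda(y-c(s))\big\rangle+\Pi,\qquad\Pi=\tfrac16\langle\Lambda c''(s),y\rangle|y|^2. \tag{19}
$$
The term $\Pi$ lowers the norm of the third derivative, which is needed for the sharp constant.

**Lemma C.1.** *Suppose that*
$$
|\Lambda c''|\le(1-\vartheta)\kappa/2,\qquad|\Lambda c^{(j)}|=O(Q_*^{-1-j})\quad(0\le j\le5). \tag{20}
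$$
*For small $\kappa$, the loss (19) is a river-valley landscape with $\gamma_{\rm flat}=O(\kappa)$. Its river consists of all points with $|y|\le2R$ and $P_{\rm s}\nabla L=0$. On its valley, $|y|\le R+O(1/Q_*)$ and $\partial_sL=-g_0+O(Q_*^{-2})$.*

*Proof.* We work on the cylinder $|y|\le2R$. For a unit vector $u=(u_s,u_y)$, differentiation gives
$$\nabla^3L[u,u,u]=-\langle\Lambda c'',u_y\rangle\,(3u_s^2-|u_y|^2)+O(Q_*^{-4}).$$
If $|u_y|=\sin t$, then $|u_y|(3u_s^2-|u_y|^2)=\sin3t$. The norm of a symmetric trilinear form on a Euclidean space is its largest absolute value on triples $(u,u,u)$ with $|u|=1$ (Banach, 1938). Hence $\|\nabla^3L\|\le\kappa/2$.

With $J=(-c',I)$, we have $H=J^\top\Lambda J+O(\kappa)$. The eigenvalues of $J^\top\Lambda J$ are $0$ and those of
$$\Lambda+\Lambda^{1/2}c'c'^\top\Lambda^{1/2}=\Lambda+O(Q_*^{-4}).$$
Since $\kappa=o(1/Q_*)$, the eigen-gap condition holds with $\gamma_{\rm flat}=O(\kappa)$.

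The $y$-rows of $Hv=\lambda_dv$ read $\Lambda(v_y-c'v_s)=O(\kappa)$. Thus $\phi:=v_y/v_s=O(Q_*^{-2})$. The computation in Lemma B.1(a) gives $\nabla\phi=O(\kappa)$. From (19), both $\partial_sL+g_0$ and $\nabla_y\partial_sL$ are $O(Q_*^{-2})$.

The condition $P_{\rm s}\nabla L=0$ is equivalent to
$$y=c+\Lambda^{-1}(\phi\,\partial_sL-\nabla_y\Pi).$$
For each $s$, the right side is a contraction of the ball $|y|\le2R$ into the ball $|y|\le O(1/Q_*)$. Its fixed points form a smooth graph over $\mathbb R$, which we take as the river. On it, $|\nabla L|=|\partial_sL|\sqrt{1+|\phi|^2}=g_0+O(Q_*^{-2})\le1$. ∎

### C.2 A Resonant Meander

Let $\mathcal R$ be the set of pairs $\mathsf p=(\beta,\eta)$ with
$$\alpha\gamma_{\max}<2(1+\beta)(1+\vartheta),\qquad Q^2\ge(1+\epsilon)(1+\chi)Q_*^2 .$$
On $\mathcal R$ we have $\alpha\le4\chi(1+\vartheta)\le1.1$ and $\mu=\sqrt\alpha/Q=o(1)$.

For $\lambda\in[1,\Lambda_N]$, define $\theta(\lambda)\in(0,\pi/2)$ by $2\sqrt\beta\cos\theta=1+\beta-\alpha\lambda$. Equivalently, $4\sqrt\beta\sin^2(\theta/2)=\alpha\lambda-(1-\sqrt\beta)^2$. Since $(1-\sqrt\beta)^2\le\alpha/Q^2$, the angle exists and satisfies
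$$
2\sin\frac\theta2=(1+o(1))\sqrt\alpha,\qquad\theta^2\le4\tan^2\frac\theta2\le\frac{(1+o(1))\,\alpha}{(1-\chi)(1-\vartheta)}. \tag{21}
$$
Put $\theta_i=\theta(\Lambda_i)$ and $\ell=\eta g_0$. Define the profile $c_{\mathsf p}$, with last coordinate zero, by
$$
c_{\mathsf p,i}(-\ell\tau)=\frac{(1+3\vartheta)R}{Q\sqrt N}\,\psi(\mu\tau)\sin(\theta_i\tau)\qquad(i\le N,\ \tau\in\mathbb R).
$$
It is supported in $[-t_1Q^2,0]$ and depends continuously on $\mathsf p$ in the supremum norm.

**Lemma C.2.** *For $\mathsf p\in\mathcal R$ and $j\le5$, we have $|\Lambda c_{\mathsf p}^{(j)}|=O(Q^{-1-j})$. For small $\kappa$, the profile $c_{\mathsf p}$ satisfies (20).*

*Proof.* The first claim follows from $\theta_i/\ell=O(1/Q)$ and $\mu/\ell=O(Q^{-2})$. Let $\Sigma=\max_{t\in[t_0,t_1]}\frac1N\sum_i\sin^2(\theta_it/\mu)$. By (21),
$$
|\Lambda c_{\mathsf p}''|\le\frac{(1+3\vartheta)R}{(1-\chi)(1-\vartheta)Q^3}\big(\sqrt\Sigma+o(1)\big). \tag{22}
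$$
If $Q\ge2Q_*$, the bound $\Sigma\le1$ makes this smaller than $\kappa/4$.

Now let $Q\le2Q_*$. We have
$$\theta'(\lambda)=\frac{\alpha}{2\sqrt\beta\sin\theta}=(1+o(1))\frac{\sqrt\alpha}{2\sqrt{1-\alpha/4}} .$$
Therefore $(\theta_i-\theta_1)/\mu=(i-1)\Delta+o(1)$, where
$$\Delta=\frac{Q}{4t_1Q_*\sqrt{1-\alpha/4}}\in\Big[\frac1{4t_1},\frac1{t_1}\Big].$$
For $t\in[t_0,t_1]$, summing a geometric series gives
$$\Big|\sum_i\cos(2\theta_it/\mu)\Big|\le\frac1{\sin(\Delta t)}+o(1)\le\vartheta N .$$
So $\Sigma\le(1+\vartheta)/2$. Also $(1-\chi)(1+\chi)^{3/2}\ge1$ for $\chi\le1/4$. The right side of (22) is thus at most
$$\frac{(1+3\vartheta)\sqrt{1+\vartheta}+o(1)}{(1-\vartheta)(1+10\vartheta)^{3/2}}\cdot\frac\kappa2\le(1-\vartheta)\frac\kappa2 .\qquad∎$$

### C.3 One Landscape for All Tunings

List a countable dense subset of $\mathcal R$ so that each element appears infinitely often. Place translates of the corresponding profiles in this order along $s>1$, separated by gaps whose lengths tend to infinity. This defines the first $N$ coordinates of $c$.

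Let $c_{N+1}$ be a smooth bump supported in $|s|<1/\gamma_{\max}$ and equal to a nonzero constant near $0$. Scale it down until it satisfies (20). All supports are disjoint, so Lemma C.1 applies to $c$. At $w_0=(0,c(0))$ we have $\nabla L=(-g_0,0)$ and $H=\operatorname{diag}(0,\Lambda)$. So $w_0$ lies on the river, and we take it as $z(0)$.

Let $\eta\ge(1+\epsilon)(1+\chi)\eta_*(\beta)$. Suppose, for a contradiction, that all iterates $w_k=(s_k,y_k)$ stay in the valley. By Lemma C.1 and (2),
$$
|y_k|\le R+o(1),\qquad\alpha/2\le s_{k+1}-s_k\le2\eta. \tag{23}
$$

**Case 1: $\alpha\gamma_{\max}\ge2(1+\beta)(1+\vartheta)$.** Let $Y_k$ be the last coordinate of $y_k$. Then $Y_1=Y_0\ne0$ and $s_1=\alpha g_0>1/\gamma_{\max}$. For $k\ge1$ the iterates are past the bump, so
$$Y_{k+1}=\big(1+\beta-\alpha(\Lambda_{N+1}+O(\kappa))\big)Y_k-\beta Y_{k-1}.$$
Hence $|Y_{k+1}|\ge(1+\beta+\vartheta)|Y_k|-\beta|Y_{k-1}|$. By induction $|Y_{k+1}|\ge(1+\vartheta)|Y_k|$, which contradicts (23).

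**Case 2: $\alpha\gamma_{\max}<2(1+\beta)(1+\vartheta)$.** Now $\eta<(1+\vartheta)\eta_{\rm quad}$. So the minimum in (1) is its second term, and $\mathsf p=(\beta,\eta)\in\mathcal R$.

*Step 1: Isolating one meander.* Choose a listed $\mathsf p'$ so close to $\mathsf p$ that its value of $Q$ is within a factor $2$ of ours and $\sup|c_{\mathsf p'}-c_{\mathsf p}|\le Q^{-2}$.

For each copy of $c_{\mathsf p'}$, undo its translation and shift the time index so that $|s_0|\le2\eta$. This is possible by (23). A diagonal subsequence of the shifted trajectories converges to a sequence $(w_k)_{k\in\mathbb Z}$ that satisfies (23). Because the gaps tend to infinity, this sequence solves the recursion in (2) for the loss (19) with the single profile $c_{\mathsf p'}$. For that loss,
$$\partial_sL=-g_0+O(Q^{-2}),\qquad\nabla_y\Pi=O(Q^{-3}).$$

*Step 2: Timing.* The increments of $s_k$ are bounded, so
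$$s_{k+1}-s_k=-\alpha\sum_{j\ge0}\beta^j\,\partial_sL(w_{k-j}).$$
This equals $\ell$ until the meander is reached, and it always equals $\ell(1+O(Q^{-2}))$. Shift the index once more, so that $s_k=\ell(k-\varphi)$ before the meander, with $|\varphi|\le1/2$.

The meander lies in $[-4t_1Q^2,0]$, so it is reached at most $O(1/\mu)$ steps before time $0$. Since $\ell/\mu\le Q^2$, we get $s_{-j}=-\ell(j+\varphi)+O(1)$ for all $j\ge0$. As $|c_{\mathsf p}'|=O(Q^{-2})$,
$$
c_{\mathsf p'}(s_{-j})=c_{\mathsf p}(-\ell(j+\varphi))+O(Q^{-2}). \tag{24}
$$

*Step 3: Response.* For $i\le N$,
$$y_{k+1,i}=2\sqrt\beta\cos\theta_i\;y_{k,i}-\beta y_{k-1,i}+\alpha\big(\Lambda_ic_{\mathsf p',i}(s_k)-\partial_{y_i}\Pi(w_k)\big).$$
Both characteristic roots have modulus $\sqrt\beta<1$. The unique bounded solution on $\mathbb Z$ is therefore the convolution of the forcing with
$$G_j=\beta^{(j-1)/2}\,\frac{\sin(j\theta_i)}{\sin\theta_i}\qquad(j\ge1).$$
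Since $\alpha\sum_j|G_j|=O(Q)$, the error in (24) and the term $\nabla_y\Pi$ contribute $O(1/Q)$. Thus
$$
y_{0,i}=\frac{\alpha\Lambda_i(1+3\vartheta)R}{Q\sqrt N\sin\theta_i}\sum_{j\ge1}\beta^{(j-1)/2}\psi(\mu(j+\varphi))\,\frac{\cos(\varphi\theta_i)-\cos((2j+\varphi)\theta_i)}2+O(1/Q).
$$
The weights $\beta^{(j-1)/2}\psi(\mu(j+\varphi))$ have total variation $O(1)$. By Abel summation, the oscillating part of the sum is $O(1/\sin\theta_i)=O(1/(\mu Q))$. The other part is a Riemann sum, and it is at least $(1-\vartheta-o(1))\cos(\theta_i/2)/\mu$.

By (21), $\cos(\theta_i/2)/\sin\theta_i=(1+o(1))/\sqrt\alpha$. Using $\sqrt\alpha=\mu Q$, we conclude that
$$y_{0,i}\ge\big((1+3\vartheta)(1-\vartheta)-o(1)\big)\frac{R}{\sqrt N}\qquad\text{for every }i\le N .$$
For small $\kappa$ this gives $|y_0|\ge(1+\vartheta)R$, which contradicts (23). This proves Theorem 2(b). ∎

**Remark (Dimension three).** Take $N=1$ and use $\Sigma\le1$ in (22). The same proof then gives Theorem 2(b) in $\mathbb R^3$, with the second term of (1) multiplied by $2^{1/3}$. High dimension is needed only for the constant.
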